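# DISPARITY AS A SHIFT: ADDITIVE SCORES, WEAK PROXIES, AND EQUALIZED ODDS ACROSS THRESHOLDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Interpretable credit models can be trained with a fairness penalty that matches one average per outcome class, but decisions are made at thresholds. We show when additivity connects the two. Suppose that, within an outcome class, no single feature moves the log-odds of group membership by more than $\varepsilon$. Suppose also that within each group the features are independent or form a sparse, weakly dependent Markov field. Then the two groups' distributions of *every* additive score differ by a constant shift, up to Kolmogorov error $O(\sqrt{\varepsilon D})$, where each feature interacts with at most $D-1$ others. The bound does not depend on the shape functions or the number of features, and its order is optimal. Consequently, the soft equalized-odds gap bounds the threshold-averaged absolute gap up to an error of the same order. For independent features, we show that the critical degree for pairwise interactions is $\varepsilon^{-2}$. For independent atomless features, we determine in every population, up to absolute constants, how far a score without interactions can be from a shift.

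## 1 INTRODUCTION

A lender that scores applications must be able to state why an application was denied and to defend its error rates across protected groups. Additive models serve the first purpose, because each score is a sum of terms that can be inspected. For the second purpose, a common device is a smooth penalty that equalizes an average of the score across groups. The Fairness-aware Additive Network (FAN) of Anonymous (2027) combines the two. In its mortgage application, matching mean predicted probabilities reduces error-rate gaps over nearly the whole range of thresholds.

The accompanying theory does not explain this. It bounds the penalty from above by a threshold-averaged disparity, whereas a guarantee needs the opposite inequality. For general scores the opposite inequality is false. A group can be favored at some thresholds and disfavored at others, and the two effects can cancel in the average. This leads to our question: can the structure that makes a model interpretable also rule out such cancellation?

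We show that it can when the features are weakly dependent and each one, on its own, is a weak proxy for group membership. Many weak proxies can jointly reveal the group almost perfectly, so an unrestricted model can give the two groups very different score distributions. An additive model can also separate the groups. We prove that it can do so essentially only by translating one distribution relative to the other. A translation moves the denial rate in the same direction at every threshold, so nothing is left to cancel.

There are three contributions. First, we prove this shift theorem with error $O(\sqrt{\varepsilon D})$, where $\varepsilon$ measures the strength of a single proxy and $D-1$ is the largest number of interaction partners of a feature. The shape functions are arbitrary. The score need not have a mean or be close to Gaussian. The dependence on both $\varepsilon$ and $D$ is optimal.

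Second, under the same assumptions we derive guarantees for the tools used with additive models. The soft penalty controls the threshold-averaged absolute disparity. For scores with a bounded density and finite variance, the mean score gap controls the disparity at every threshold. Group differences in adverse-action notices with a bounded number of reasons are explained by one constant per reason.

Third, for independent features we locate the limits of the phenomenon. Pairwise interactions preserve it when $D\ll\varepsilon^{-2}$, and one feature with order $\varepsilon^{-2}$ partners can destroy it. For atomless features and scores without interactions, we drop the weak-proxy assumption and identify the worst departure from a shift in every population, up to absolute constants.

## 2 RELATED WORK

Fairness constraints are often relaxed to linear or sigmoid surrogates (Zafar et al., 2017; Bendekgey & Sudderth, 2021). These can be satisfied by unfair classifiers (Lohaus et al., 2020), and soft rates can be far from hard rates (Ferrara et al., 2026). Yao et al. (2024) and Khatti et al. (2025) obtain guarantees at one threshold when the surrogate is close to 0 or 1 on all or most observations. Song et al. (2026) give calibration inequalities for the excess fairness-regularized risk, measured against all measurable classifiers. Methods aimed at all thresholds instead penalize a distance between entire score distributions (Chen & Wu, 2020; Medina-Olivares et al., 2026). Our guarantee comes from the architecture and the feature distribution. It covers every score in the class, however trained, and needs no saturation of the sigmoid. Lipton et al. (2018) observed that group-blind models can reproduce group-dependent treatment through proxies. We identify the form this takes for additive models with sparse interactions (Lou et al., 2013).

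The closest probabilistic statement is Le Cam's third lemma (van der Vaart, 1998, Chapter 6): a contiguous alternative shifts a statistic that is jointly asymptotically normal with the log-likelihood ratio. Our theorem is nonasymptotic and needs neither contiguity nor normality. Its uniformity over summands resembles that of Kolmogorov's uniform limit theorems and of bounds between convolution powers (Le Cam, 1965; Arak & Zaitsev, 1988; Götze & Zaitsev, 2018). We take from that literature the separation of large and small increments.

The proofs borrow several other ideas. Comparing Gibbs measures through the Poisson equation of Glauber dynamics follows Bresler & Nagaraj (2019) and Reinert & Ross (2019). Lemma 2 combines a spectral gap under Dobrushin's condition (Dobrushin, 1970; Wu, 2006) with the variance-drop idea of Madiman & Barron (2007). Lemma 3 is a Kolmogorov–Rogozin inequality (Rogozin, 1961), proved by the concentration argument of Stein's method (Chen et al., 2011). The pairwise result uses the noise-sensitivity bound of Kane (2014), together with his idea of comparing a polynomial's value with its gradient.

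## 3 ADDITIVE SCORES AND WEAK PROXIES

### 3.1 ARCHITECTURE

Let $X=(X_1,\dots,X_d)$ take values in a product of standard Borel spaces. An *interaction graph* is a graph on $\{1,\dots,d\}$. A score is **$D$-local** if

$$S(x)=\sum_e f_e(x_e),$$

where $e$ ranges over the cliques of an interaction graph of maximum degree at most $D-1$, and the $f_e$ are arbitrary measurable real functions. We call $S$ *purely additive* if $D=1$, and *pairwise* if every term involves at most two features. FAN scores are pairwise.

### 3.2 FAIRNESS QUANTITIES

Let $A\in\{0,1\}$ be the protected attribute and $Y$ the outcome. Equalized odds (Hardt et al., 2016) compares the groups within each outcome class. We therefore fix a class $y$ and write

$$P=\mathrm{Law}(X\mid A=0,Y=y),\qquad Q=\mathrm{Law}(X\mid A=1,Y=y).$$

All results apply to each class separately. The gap at threshold $\tau$ is

$$\Delta(\tau)=Q(S\ge\tau)-P(S\ge\tau).$$

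With $\sigma$ the logistic function, the soft gap and the mean gap are

$$\Delta^{\rm soft}=\mathbb E_Q\sigma(S)-\mathbb E_P\sigma(S)=\int\Delta(\tau)\sigma'(\tau)\,d\tau,\qquad \Delta^{\rm mean}=\mathbb E_QS-\mathbb E_PS .$$

FAN penalizes the square of the first and decomposes the second term by term. We measure the departure from a shift by

$$\rho(S)=\inf_{c\in\mathbb R}\ \sup_{\tau\in\mathbb R}\big|Q(S-c\ge\tau)-P(S\ge\tau)\big| .$$

### 3.3 ASSUMPTIONS

**Assumption 1 (weak proxies).** $P$ and $Q$ have bounded, strictly positive densities $p$ and $q$ with respect to a product probability measure. Changing one coordinate changes $L=\log(q/p)$ by at most $\varepsilon$, where $\varepsilon>0$.

Up to a constant, $L$ is the posterior log-odds of group membership. Its total range can be as large as $d\varepsilon$, so $P$ and $Q$ can be nearly singular. The assumption places no limit on how well a feature predicts $Y$.

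Let $\alpha_{ij}$ be the largest total variation distance between the conditional laws of $X_i$ under $P$, given two values of the other features that differ only at $j$. Set $\alpha_{ii}=0$.

**Assumption 2 (weak dependence).** There is a graph with closed neighborhoods $G_i$ of size at most $K$ such that, whenever $x$ and $x'$ differ only at $i$, the ratios $p(x')/p(x)$ and $q(x')/q(x)$ depend only on the coordinates in $G_i$. All row and column sums of $(\alpha_{ij})$ are at most $\alpha<1$.

The first requirement is a Markov property and the second is Dobrushin's condition. This graph need not be related to the interaction graph. By *independent features* we mean that $P=\bigotimes P_i$ and $Q=\bigotimes Q_i$. This is the case $K=1$, $\alpha=0$.

## 4 THE SHIFT THEOREM

We state the theorem for several scores at once, since an adverse-action notice depends on several partial sums. All proofs are in Appendix A.

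**Theorem 1.** *Under Assumptions 1 and 2 there is a constant $C$, depending only on $K$ and $\alpha$, with the following property. Put $\eta=C\sqrt{\varepsilon D}$. For any $D$-local scores $S_1,\dots,S_m$ with a common interaction graph, there are numbers $c_1,\dots,c_m$ such that:*

*(a) For all $\tau\in\mathbb R^m$, the law of $(\mathbf 1\{S_k-c_k\ge\tau_k\})_{k\le m}$ under $Q$ is within total variation distance $m^{3/2}\eta$ of the law of $(\mathbf 1\{S_k\ge\tau_k\})_{k\le m}$ under $P$.*

*(b) If $\sum_k\lambda_kS_k$ is a constant function, then $\sum_k\lambda_kc_k=0$.*

*(c) If $S_k$ has finite variance under $P$, then $|c_k-(\mathbb E_QS_k-\mathbb E_PS_k)|\le\eta\,\mathrm{sd}_P(S_k)$.*

*In particular, every $D$-local score satisfies*

$$\rho(S)\le C\sqrt{\varepsilon D}.$$

Thus, within an outcome class, the score is distributed in group 1 nearly as if one had drawn an applicant from group 0 and added a fixed number of points. That number can be large, and it can differ between outcome classes.

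For one score, the proof runs as follows. Choose a scale $h$ at which the score has about $N$ effective increments. Reweighting the increments larger than $h$ changes probabilities by about $\varepsilon\sqrt{DN}$. Reweighting the smaller ones produces a deterministic drift, with an error of the same order. Detail below the scale $h$ costs about $\sqrt{D/N}$, because no interval of length $h$ has greater probability than that. Taking $N=1/\varepsilon$ balances the errors.

## 5 CONSEQUENCES FOR INTERPRETABLE MODELS

### 5.1 THE SOFT PENALTY AND THE MEAN GAP

**Corollary 1.** *Under Assumptions 1 and 2, let $S$ be $D$-local and let $\eta$ be as in Theorem 1.*

*(a) For every probability measure $w$ on thresholds,*
$$\int|\Delta|\,dw\le\Big|\int\Delta\,dw\Big|+2\eta .$$
*In particular, $\int|\Delta(\tau)|\sigma'(\tau)\,d\tau\le|\Delta^{\rm soft}|+2\eta$.*

*(b) If $S$ has a density bounded by $b$ under $P$, and $v=\mathbb E_P\sigma'(S)$, then*
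$$\sup_\tau|\Delta(\tau)|\le\eta+\frac{2\max(1,b)}{v}\big(|\Delta^{\rm soft}|+\eta\big).$$

*(c) If in addition $S$ has finite variance under $P$, then*
$$\sup_\tau|\Delta(\tau)|\le b\,|\Delta^{\rm mean}|+\big(1+b\,\mathrm{sd}_P(S)\big)\eta .$$

Part (a) supplies the converse to Proposition 2 of Anonymous (2027). The measure $w$ can also be read as the distribution of cutoffs across lenders who use the same score on the same population.

Part (c) has two uses. The mean gap is the sum of the terms' mean gaps, so the usual term-by-term decomposition describes a quantity that controls all thresholds. Also, for a fixed interaction graph, minimizing cross-entropy subject to zero mean gaps is a convex problem in the functions $f_e$. Part (c) gives an all-threshold guarantee for any solution that satisfies its density and variance conditions.

### 5.2 ADVERSE-ACTION NOTICES

Partition the terms of a score into $R$ reason categories, so that $S=T_1+\dots+T_R$. A *notice* is any function of the decision $\mathbf 1\{S\ge\tau\}$ and the comparisons $\mathbf 1\{T_a\ge T_b\}$. An example is the decision together with a ranked list of principal reasons.

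**Corollary 2.** *Under Assumptions 1 and 2, for every $D$-local score and every such partition there are constants $c_1,\dots,c_R$ with the following property. The law of any notice under $Q$ is within total variation distance $3R^3\eta$ of the law, under $P$, of the same notice computed from $T_1+c_1,\dots,T_R+c_R$.*

## 6 ANALYSIS OF THE LIMITS

**Sharpness.** The error in Theorem 1 has the right order, even for the weaker conclusion of Corollary 1(a).

**Proposition 1.** *There is an absolute constant $c_0>0$ for which the following examples exist. Each has binary features satisfying Assumption 1 and a score with $\Delta^{\rm soft}=0$.*

*(a) Whenever $\varepsilon D\le c_0$: independent features and a $D$-local score with $\int|\Delta|\sigma'\ge c_0\sqrt{\varepsilon D}$.*

*(b) Whenever $\varepsilon\le1$ and $\zeta>0$: at most $C_\zeta\varepsilon^{-2}$ independent features and a pairwise score, whose interaction graph is a star, with $\int|\Delta|\sigma'\ge\frac12-\zeta$.*

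*(c) Whenever $\varepsilon\le1$ and $\zeta>0$: dependent features and a purely additive score with $\int|\Delta|\sigma'\ge\frac12-\zeta$.*

*In each case $\rho(S)\ge\frac12\int|\Delta|\sigma'$.*

Part (c) shows that some restriction on dependence is necessary. Part (b) shows that keeping the number of interactions below the number of features is not enough. It is the number of partners of a single feature that has to be limited.

**Pairwise interactions.** With terms of unrestricted order, a constant error appears at degree of order $\varepsilon^{-1}$. Pairwise models tolerate much larger degrees.

**Theorem 2.** *For independent features satisfying Assumption 1, every pairwise $D$-local score satisfies $\rho(S)\le C(\varepsilon^2D)^{1/8}$, where $C$ is an absolute constant.*

Together with Proposition 1(b), this identifies $\varepsilon^{-2}$ as the critical degree for the FAN architecture with independent features. Parts (a) and (b) of Corollary 1 hold in this setting with $\eta$ of order $(\varepsilon^2D)^{1/8}$. We do not claim that the exponent $1/8$ is optimal.

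**Arbitrary proxies.** Finally, we drop Assumption 1. For independent features put

$$\nu_i=\tfrac12(P_i+Q_i),\qquad r_i=\frac{d(Q_i-P_i)}{d(Q_i+P_i)}\in[-1,1],$$

and define

$$\Psi(\delta)=\sum_i\int_{|r_i|>\delta^2}|r_i|\min\Big(1,\frac{|r_i|}{\delta}\Big)d\nu_i,\qquad \delta_*=\inf\{\delta\in(0,1]:\Psi(\delta)\le\delta\}.$$

**Theorem 3.** *For independent features whose laws $P_i$ and $Q_i$ are atomless,*

$$\frac{\delta_*}{24}\ \le\ \sup_{S\text{ purely additive}}\rho(S)\ \le\ C\delta_* ,$$

*where $C$ is an absolute constant. The upper bound does not require atomlessness.*

The formula sorts group information into three kinds. Feature values with $|r_i|>\delta$ count through their total variation mass. Those with $\delta^2<|r_i|\le\delta$ count through their chi-square mass. Those with $|r_i|\le\delta^2$ do not count at all, however many there are.

## 7 CONCLUSION

When features are weakly dependent and individually weak proxies, an additive score with few interactions per feature can distinguish two groups essentially only by a shift. In that regime the interpretable architecture is what makes a one-number fairness penalty informative across thresholds. The results also suggest a design rule, which is to limit the degree of the interaction graph.

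The results concern population distributions, and we have not optimized their constants. They are not a numerical certificate for any mortgage data set. In particular, a variable such as tract minority share is unlikely to be a weak proxy. Theorem 1 can be applied conditionally on such variables when the conditional laws satisfy its assumptions, and the shift then depends on their values. The sharp rate in Theorem 2, and its extension to dependent features, remain open.

# APPENDIX

## A OMITTED PROOFS

### A.1 NOTATION AND THREE LEMMAS

In A.1 and A.2, $C$ denotes a constant that depends only on $K$ and $\alpha$ and may change between lines. Since $L$ is bounded, $P$ and $Q$ have the same integrable functions.

We may assume that $\varepsilon D$ is below a small constant depending on $K$ and $\alpha$. Otherwise Theorem 1(a) is trivial, and (b) and (c) are obtained by extending the mean gap linearly from the square-integrable elements of $\mathrm{span}(1,S_1,\dots,S_m)$ to the whole span. We may also assume $d\ge2$, by appending a constant feature.

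For $s\in[0,1]$, let $P_s$ have density proportional to $pe^{sL}$, so that $P_0=P$ and $P_1=Q$. Let $\pi_i^s(\cdot\mid x)$ be its conditional law of $X_i$ given the other coordinates. This law depends only on $x_{G_i\setminus\{i\}}$, and its density with respect to $\pi^0_i(\cdot\mid x)$ lies in $[e^{-\varepsilon},e^{\varepsilon}]$. Hence the influence coefficients of $P_s$ satisfy $\alpha^s_{ij}\le\alpha_{ij}+2\varepsilon$ and vanish unless $j\in G_i\setminus\{i\}$. For small $\varepsilon$, their row and column sums are at most $1-\gamma$, where $\gamma=(1-\alpha)/2$.

Under $\mathbb E_s$, let $X\sim P_s$, and let $X^i$ be obtained by redrawing coordinate $i$ from $\pi^s_i(\cdot\mid X)$. Write

$$\nabla_if=f(X^i)-f(X),\qquad \Pi_if(x)=\mathbb E_s[f(X^i)\mid X=x].$$

The pair $(X,X^i)$ is exchangeable. So if a bounded function $\varphi$ of the pair changes sign when the two are swapped, then for integrable $f$,

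$$\mathbb E_s\varphi=0,\qquad \mathbb E_s[\varphi\,\nabla_if]=-2\,\mathbb E_s[\varphi f(X)].\tag{1}$$

Let $\mathrm{osc}_jf$ be the supremum of the change in $f$ caused by changing coordinate $j$. For $j\ne k$, let $\mathrm{osc}_{jk}f$ be the supremum of $|f^{11}-f^{10}-f^{01}+f^{00}|$, where the superscripts index two values of coordinate $j$ and two values of coordinate $k$, the other coordinates being fixed. Put

$$[f]_1=\max_j\mathrm{osc}_jf,\qquad [f]_2=\max_j\sum_{k\ne j}\mathrm{osc}_{jk}f .$$

**Lemma 1.** *There are bounded functions $u=u_s$, continuous in $s$ in the supremum norm, such that $[u]_1\le\varepsilon/\gamma$, $[u]_2\le2K\varepsilon/\gamma^2$, and for every integrable $f$,*

$$\frac{d}{ds}\mathbb E_sf=\frac12\sum_i\mathbb E_s[\nabla_iu\,\nabla_if].\tag{2}$$

*Proof.* Let $\Pi=d^{-1}\sum_i\Pi_i$ and let $f$ be bounded.

*Step 1: first differences.* We have $\mathrm{osc}_j\Pi_jf=0$, and $\mathrm{osc}_j\Pi_if\le\mathrm{osc}_jf+\alpha^s_{ij}\mathrm{osc}_if$ for $i\neq j$. Therefore

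$$[\Pi f]_1\le(1-\gamma/d)[f]_1.\tag{3}$$

*Step 2: second differences.* If $i\in\{j,k\}$, then $\mathrm{osc}_{jk}\Pi_if=0$. Otherwise, regard the $f^{ab}$ as functions of coordinate $i$, and let $\pi^{ab}$ be the corresponding conditional laws. Then

$$\begin{aligned}\sum_{a,b}(-1)^{a+b}\pi^{ab}f^{ab}={}&\pi^{11}(f^{11}-f^{10}-f^{01}+f^{00})+(\pi^{11}-\pi^{10})(f^{10}-f^{00})\\&+(\pi^{11}-\pi^{01})(f^{01}-f^{00})+(\pi^{11}-\pi^{10}-\pi^{01}+\pi^{00})f^{00}.\end{aligned}$$

It follows that

$$\mathrm{osc}_{jk}\Pi_if\le\mathrm{osc}_{jk}f+\alpha^s_{ik}\mathrm{osc}_{ij}f+\alpha^s_{ij}\mathrm{osc}_{ik}f+2\min(\alpha^s_{ij},\alpha^s_{ik})\,\mathrm{osc}_if .$$

Average over $i$ and sum over $k$, using $\min(\alpha^s_{ij},\alpha^s_{ik})\le\alpha^s_{ij}\mathbf 1\{k\in G_i\}$. This gives

$$[\Pi f]_2\le(1-2\gamma/d)[f]_2+(2K/d)[f]_1.\tag{4}$$

*Step 3: the Poisson equation.* Set $u=d^{-1}\sum_{n\ge0}\Pi^n(L-\mathbb E_sL)$. By (3), the $n$th term has mean zero and total oscillation at most $d\varepsilon(1-\gamma/d)^n$. The series thus converges uniformly in $x$ and $s$, and each term is continuous in $s$. Also $[u]_1\le\varepsilon/\gamma$.

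The Markov property gives $\mathrm{osc}_{jk}L=0$ for $k\notin G_j$, so $[L]_2\le2K\varepsilon$. The sum $\sum_n[\Pi^nL]_2$ is finite because $[f]_2\le2d[f]_1$. Summing (4) along the iterates yields

$$\frac{2\gamma}{d}\sum_n[\Pi^nL]_2\le2K\varepsilon+\frac{2K\varepsilon}{\gamma},$$

which proves the bound on $[u]_2$. Finally, $\sum_i(u-\Pi_iu)=L-\mathbb E_sL$. By (1), the right side of (2) is therefore $\mathrm{Cov}_s(L,f)$, which equals the left side. □

Let $\mathcal N_i$ be the union of $G_i$ and the closed neighborhood of $i$ in the interaction graph. Then $|\mathcal N_i|\le KD$, and $j\in\mathcal N_i$ if and only if $i\in\mathcal N_j$. Call a function $\varphi_i$ of $(X,X^i)$ *local* if it depends only on the coordinates in $\mathcal N_i$. In particular, $\nabla_iS$ is local.

**Lemma 2.** *For bounded local functions $\varphi_1,\dots,\varphi_d$,*

$$\mathrm{Var}_s\Big(\sum_i\mathbb E_s[\varphi_i\mid X]\Big)\le CD\sum_i\mathbb E_s\varphi_i^2,\tag{5}$$

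$$\mathrm{Var}_s\Big(\sum_i\mathbb E_s[\varphi_i\nabla_iu\mid X]\Big)\le C\varepsilon^2D\sum_i\mathbb E_s\varphi_i^2.\tag{6}$$

*For every nonnegative local $\varphi_i$,*

$$\tfrac12\mathbb E_0\varphi_i\le\mathbb E_s\varphi_i\le2\,\mathbb E_0\varphi_i.\tag{7}$$

*Proof.* Norms are those of $L^2(P_s)$.

*Step 1: reduction to independent coordinates.* Properly color the graph of Assumption 2 with $K$ colors. For a color class $B$, the coordinates in $B$ are independent given $X_{B^c}$. Let $\Pi_B$ be conditional expectation given $X_{B^c}$, and let $T=K^{-1}\sum_B\Pi_B$.

We have $\mathrm{osc}_j\Pi_Bf=0$ for $j\in B$. For $j\notin B$, we have $\mathrm{osc}_j\Pi_Bf\le\mathrm{osc}_jf+\sum_{i\in B}\alpha^s_{ij}\mathrm{osc}_if$. Hence $[Tf]_1\le(1-\gamma/K)[f]_1$.

The operator $T$ is self-adjoint and positive semidefinite. For bounded $f$ with mean zero and norm one, Jensen's inequality for the spectral measure gives

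$$\langle f,Tf\rangle^n\le\langle f,T^nf\rangle\le d[f]_1(1-\gamma/K)^n.$$

Taking $n$th roots and letting $n\to\infty$ shows that $\langle f,(I-T)f\rangle\ge\gamma/K$. Thus, for all bounded $f$,

$$\mathrm{Var}_sf\le\gamma^{-1}\sum_B\mathbb E_s\mathrm{Var}_s(f\mid X_{B^c}).\tag{8}$$

*Step 2: martingale differences.* Fix $B$. Starting from $X_{B^c}$, reveal the coordinates in $B$ one at a time, and let $M_jf$, $j\in B$, be the martingale differences. Then $\mathbb E_s\mathrm{Var}_s(f\mid X_{B^c})=\sum_j\|M_jf\|^2\le\|f\|^2$. By conditional independence, $M_jf$ is a conditional expectation of $f-\Pi_jf$, so $\|M_jf\|^2\le\mathbb E_s(\nabla_jf)^2$.

For (6), put $b_i=\varepsilon^{-1}\mathbb E_s[\varphi_i\nabla_iu\mid X]$ and $a_i=\mathbb E_s[|\varphi_i|\mid X]$. Then $|b_i|\le a_i/\gamma$. If $j\notin\mathcal N_i$, neither $\varphi_i$ nor $\pi_i^s$ depends on coordinate $j$. Therefore $|\nabla_jb_i|\le w_{ij}a_i$, where $w_{ij}=\varepsilon^{-1}\mathrm{osc}_{ij}u$. With zero diagonal, $(w_{ij})$ is a symmetric matrix with row sums at most $C$, so its operator norm is at most $C$. Splitting according to whether $i\in\mathcal N_j$ gives

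$$\begin{aligned}\sum_{j\in B}\Big\|\sum_iM_jb_i\Big\|^2&\le2KD\sum_i\sum_{j\in B}\|M_jb_i\|^2+2\sum_j\Big(\sum_iw_{ij}\|a_i\|\Big)^2\\&\le CD\sum_i\|a_i\|^2 .\end{aligned}$$

Since $\|a_i\|^2\le\mathbb E_s\varphi_i^2$, (8) proves (6). The proof of (5) is the same, with $b_i=\mathbb E_s[\varphi_i\mid X]$ and $w_{ij}=0$.

*Step 3: comparison along the path.* If $f\ge0$ is bounded and depends only on $x_{\mathcal N_i}$, then (2) gives $|\frac d{ds}\mathbb E_sf|\le(KD\varepsilon/\gamma)\mathbb E_sf$. The kernels $\pi_i^s$ and $\pi_i^0$ agree up to factors $e^{\pm\varepsilon}$. So for bounded $\varphi_i\ge0$, the numbers $\mathbb E_s\varphi_i$ and $\mathbb E_0\varphi_i$ agree up to factors $\exp(\pm(KD\varepsilon/\gamma+\varepsilon))$. This proves (7) for small $\varepsilon D$. Monotone convergence removes the boundedness. □

Write $\mathrm{clip}(t)=\max(-1,\min(1,t))$.

**Lemma 3.** *Let $S$ be $D$-local and $h>0$. Put $z_i=\mathrm{clip}(\nabla_iS/h)$, $V=\sum_i\mathbb E_s[z_i^2\mid X]$ and $n=\mathbb E_sV$. If $n>0$, then for every closed interval $I$ of length $3h$,*

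$$\mathbb E_s[V\mathbf 1\{S\in I\}]\le C\sqrt{Dn},\qquad P_s(S\in I)\le C\sqrt{D/n}.$$

*Proof.* Enlarge $I$ by $h$ on each side. Let $\psi:\mathbb R\to[0,5]$ be continuous, with slope $1/h$ on the enlarged interval and slope zero elsewhere. Then $z_i\nabla_i\psi(S)\ge z_i^2\mathbf 1\{S\in I\}$.

Let $Z=\sum_i\mathbb E_s[z_i\mid X]$. By (1), $\mathbb E_sZ=0$. By (1) and (5),

$$\mathbb E_s[V\mathbf 1\{S\in I\}]\le-2\,\mathbb E_s[\psi(S)Z]\le10\,\mathrm{sd}_s(Z)\le C\sqrt{Dn}.$$

Applying (5) with $\varphi_i=z_i^2$ gives $\mathrm{sd}_s(V)\le C\sqrt{Dn}$. The second claim follows from $nP_s(S\in I)\le\mathbb E_s[V\mathbf 1\{S\in I\}]+\mathrm{sd}_s(V)$. □

### A.2 PROOF OF THEOREM 1

*Step 1: scales.* Put $N=1/(\varepsilon m)$. For each $k$, the function

$$h\mapsto\sum_i\mathbb E_0\min\{1,(\nabla_iS_k/h)^2\}$$

is continuous and tends to zero as $h\to\infty$. As $h\downarrow0$, it increases to $\sum_i\mathbb E_0\mathbf 1\{\nabla_iS_k\ne0\}$.

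If this limit exceeds $N$, call $k$ *active*, choose $h_k>0$ at which the function equals $N$, and put $z_{ik}=\mathrm{clip}(\nabla_iS_k/h_k)$. Otherwise put $h_k=0$ and $z_{ik}=\mathrm{sign}(\nabla_iS_k)$, with $\mathrm{sign}(0)=0$. Let $V_k=\sum_i\mathbb E_s[z_{ik}^2\mid X]$. By (7), for all $s$,

$$\mathbb E_sV_k\le2N\ \text{ for all }k,\qquad \mathbb E_sV_k\ge N/2\ \text{ for active }k.$$

Let $\Gamma_i$ be the event that $|\nabla_iS_k|\le h_k$ for all $k$. It is local and symmetric in $(X,X^i)$. Since $\mathbf 1_{\Gamma_i^c}\le\sum_kz_{ik}^2$, we have $\sum_i\mathbb E_s\mathbf 1_{\Gamma_i^c}\le2mN$.

*Step 2: the shift.* Define $c_k(0)=0$ and

$$c_k'(s)=\frac12\sum_i\mathbb E_s[\nabla_iu\,\nabla_iS_k\,\mathbf 1_{\Gamma_i}],\qquad c_k=c_k(1).\tag{9}$$

The right side is continuous in $s$. The same events $\Gamma_i$ are used for all $k$, which proves (b). For inactive $k$ we have $c_k(s)\equiv0$. For active $k$ we have $c_k'(s)=h_k\mathbb E_sB_k$, where

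$$B_k=\frac12\sum_i\mathbb E_s[\nabla_iu\,z_{ik}\mathbf 1_{\Gamma_i}\mid X].$$

By (6), $\mathrm{sd}_s(B_k)\le C\varepsilon\sqrt{DN}$.

*Step 3: smoothing.* Fix $\tau\in\mathbb R^m$ and $F:\{0,1\}^m\to[0,1]$, and extend $F$ multilinearly to $[0,1]^m$. Its first and second partial derivatives are bounded by 1 and 2 in absolute value. Fix a smooth nondecreasing function $\theta$ that equals 0 on $(-\infty,-1]$ and 1 on $[0,\infty)$. Put

$$g(t)=F(\theta_1(t_1),\dots,\theta_m(t_m)),$$

where $\theta_k(t)=\theta((t-\tau_k)/h_k)$ for active $k$, and $\theta_k(t)=\mathbf 1\{t\ge\tau_k\}$ otherwise.

The function $g$ equals $F((\mathbf 1\{t_k\ge\tau_k\})_k)$ unless $t_k\in[\tau_k-h_k,\tau_k]$ for some active $k$. Write $S=(S_1,\dots,S_m)$. By Lemma 3, at $t=S-c(s)$ this exceptional event has $P_s$-probability at most

$$Cm\sqrt{D/N}=Cm^{3/2}\sqrt{\varepsilon D}.$$

To prove (a), it is thus enough to bound $|\Phi'(s)|$ by the same order, where $\Phi(s)=\mathbb E_sf$ and $f=g(S-c(s))$. Put $g_k=h_k(\partial_kg)(S-c(s))$ for active $k$, so that $|g_k|\le C$. By (2),

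$$\Phi'(s)=\frac12\sum_i\mathbb E_s[\nabla_iu\,\nabla_if]-\sum_{k\text{ active}}\mathbb E_sB_k\;\mathbb E_sg_k.\tag{10}$$

*Step 4: large increments.* Let $W=\sum_i\mathbb E_s[\nabla_iu\,\mathbf 1_{\Gamma_i^c}\mid X]$. By (1), $\mathbb E_sW=0$, and the events $\Gamma_i^c$ contribute $-\mathbb E_s[fW]$ to the first sum in (10). By (6), the absolute value of this contribution is at most

$$\mathrm{sd}_s(W)\le C\varepsilon\sqrt{DmN}.$$

*Step 5: small increments.* In this step, sums over $k$ run over active indices. Let $J_k$ be the indicator of $S_k-c_k(s)\in[\tau_k-2h_k,\tau_k+h_k]$.

On $\Gamma_i$, the segment from $S(X)-c(s)$ to $S(X^i)-c(s)$ moves only active coordinates, each by at most $h_k$. Along this segment, $|h_kh_l\,\partial_k\partial_lg|\le CJ_kJ_l$. Taylor's theorem gives, on $\Gamma_i$,

$$\Big|\nabla_if-\sum_kz_{ik}g_k\Big|\le C\Big(\sum_k|z_{ik}|J_k\Big)^2\le Cm\sum_kz_{ik}^2J_k .$$

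By Lemma 3, these remainders contribute to (10) at most

$$C\varepsilon m\sum_k\mathbb E_s[V_kJ_k]\le C\varepsilon m^2\sqrt{DN}.$$

The linear terms contribute $\sum_k\mathbb E_s[B_kg_k]$. Combined with the last sum in (10), they give $\sum_k\mathrm{Cov}_s(B_k,g_k)$, which is at most $Cm\varepsilon\sqrt{DN}$ in absolute value. Altogether,

$$|\Phi'(s)|\le C\varepsilon m^2\sqrt{DN}=Cm^{3/2}\sqrt{\varepsilon D}.$$

The shifts do not depend on $F$ or $\tau$, so (a) follows.

*Step 6: the mean gap.* Compare (2) for $f=S_k$ with (9). By Cauchy–Schwarz and (7),

$$|\mathbb E_QS_k-\mathbb E_PS_k-c_k|\le C\varepsilon\sqrt{mN}\,\Big(\sum_i\mathbb E_0(\nabla_iS_k)^2\Big)^{1/2}.$$

Fix a color class $B$ and condition on $X_{B^c}$ under $P$. In the Hoeffding decomposition of $S_k$, the component indexed by $E\subseteq B$ is a conditional expectation of a mixed difference in the coordinates of $E$. It vanishes if $|E|>D$, because no term of $S_k$ contains all of $E$.

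Conditionally, $\sum_{i\in B}\mathbb E_0(\nabla_iS_k)^2$ is the sum of the squared norms of these components, weighted by $2|E|$. Hence $\sum_i\mathbb E_0(\nabla_iS_k)^2\le2KD\,\mathrm{Var}_P(S_k)$. Since $\varepsilon\sqrt{mN}=\sqrt\varepsilon$, this proves (c). □

### A.3 PROOFS OF THE COROLLARIES

*Proof of Corollary 1.* Theorem 1 with $m=1$ gives $c$ such that

$$\big|\Delta(\tau)-[P(S+c\ge\tau)-P(S\ge\tau)]\big|\le\eta\quad\text{for all }\tau.\tag{11}$$

The bracket never changes sign. Hence either $\Delta\ge-\eta$ everywhere or $\Delta\le\eta$ everywhere, which gives (a). The same argument shows that, for any $P$, $Q$ and $S$,

$$\int|\Delta|\,dw\le\Big|\int\Delta\,dw\Big|+2\rho(S).\tag{12}$$

Under the density bound, (11) gives $\sup|\Delta|\le\eta+b|c|$. Part (c) now follows from Theorem 1(c).

For (b), integrate (11) against $\sigma'$ and use $\sigma'(t+t')\ge e^{-|t'|}\sigma'(t)$. This gives

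$$v(1-e^{-|c|})\le|\mathbb E_P\sigma(S+c)-\mathbb E_P\sigma(S)|\le|\Delta^{\rm soft}|+\eta .$$

If the right side is at most $v/2$, then $|c|\le2(|\Delta^{\rm soft}|+\eta)/v$, as required. Otherwise the bound in (b) exceeds one. □

*Proof of Corollary 2.* Apply Theorem 1 to the $m=R^2+1$ scores $S$, $T_a$, and $T_a-T_b$ for $a\ne b$. Let $c_a$ be the shift of $T_a$. By part (b), the shifts of $S$ and $T_a-T_b$ are $\sum_ac_a$ and $c_a-c_b$. Use part (a) with threshold $\tau-\sum_ac_a$ for $S$ and threshold $c_b-c_a$ for $T_a-T_b$. Finally, $m^{3/2}\le3R^3$. □

### A.4 PROOF OF PROPOSITION 1

The last assertion follows from (12). The integral $\int|\Delta|\sigma'$ equals the 1-Wasserstein distance between the two laws of $\sigma(S)$. In particular, it is continuous under weak convergence.

Let $\xi_1,\dots,\xi_n$ be independent signs, with mean 0 under $P$ and mean $\beta=\tanh(\varepsilon/2)$ under $Q$. They satisfy Assumption 1. Put $W_n=(n\beta)^{-1}\sum_j\xi_j$. Then $\mathbb E_P|W_n|$ and $\mathbb E_Q|W_n-1|$ are both at most $1/(\beta\sqrt n)$.

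*(a)* Put $\lambda=1/(2(e^{\varepsilon D/2}-1))$. Then $1/\lambda\ge\varepsilon D$, and $\lambda$ is large when $c_0$ is small. Add $n$ blocks of $D$ independent bits. Each bit has success probability $a=(\lambda/n)^{1/D}$ under $P$ and $ae^{\varepsilon/2}$ under $Q$. Assumption 1 holds for large $n$.

Let $Z_n$ count the blocks in which all bits equal one. Its law converges to $\mathrm{Poisson}(\lambda)$ under $P$ and to $\mathrm{Poisson}(\lambda+\frac12)$ under $Q$. For $b\in[\frac14,\frac34]$, consider the $D$-local score

$$S_{n,b}=(Z_n-\lambda-bW_n)/\sqrt\lambda .$$

Its limits in law are $(Z-\lambda)/\sqrt\lambda$ under $P$ and $(Z+Z'-b-\lambda)/\sqrt\lambda$ under $Q$, where $Z$ and $Z'$ are independent Poisson variables with means $\lambda$ and $\frac12$. By Taylor's theorem, the limiting soft gap is

$$(\tfrac12-b)\,\lambda^{-1/2}\,\mathbb E\sigma'\big((Z-\lambda)/\sqrt\lambda\big)+O(1/\lambda).$$

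Chebyshev's inequality bounds the expectation below by $\frac34\sigma'(2)$. So for large $\lambda$ and then large $n$, the soft gap is positive at $b=\frac14$ and negative at $b=\frac34$. Choose $b_n$ at which it vanishes, and pass to a subsequence along which $b_n$ converges.

In the limit, the score under $P$ lies in the lattice $(\mathbb Z-\lambda)/\sqrt\lambda$. Under $Q$ it is at distance at least $1/(4\sqrt\lambda)$ from this lattice, and it lies in $[-3,3]$ with probability at least $\frac12$. The limiting Wasserstein distance is therefore at least $\sigma'(4)/(8\sqrt\lambda)$. A large $n$ gives the example.

*(b)* Add an independent sign $\xi_0$ that is fair in both groups, and take $S=M\xi_0W_n$. Both score laws are symmetric, so $\Delta^{\rm soft}=0$. Testing against the 1-Lipschitz function $t\mapsto|t-\frac12|$ gives

$$\int|\Delta|\sigma'\ge\sigma(M)-\frac12-\frac{M}{2\beta\sqrt n}.$$

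Choose $M$ large in terms of $\zeta$, and then $n$ of order $\varepsilon^{-2}$.

*(c)* Use only the products $\xi_0\xi_j$ as features. The score in (b) is then purely additive. The likelihood ratio is $\frac12\prod_j(1+\beta x_j)+\frac12\prod_j(1-\beta x_j)$. Flipping one coordinate multiplies each product by $e^{\varepsilon}$ or $e^{-\varepsilon}$, so Assumption 1 holds. □

### A.5 PROOF OF THEOREM 2

Constants in this section are absolute. We use two known facts about a real polynomial $f$ of degree at most two in independent fair signs.

* **Bonami's lemma** (O'Donnell, 2014, Chapter 9) states that $\mathbb Ef^4\le81(\mathbb Ef^2)^2$. By the Paley–Zygmund inequality,
$$\Pr\big(|f|\ge\tfrac12(\mathbb Ef^2)^{1/2}\big)\ge1/144.\tag{13}$$
* **Kane's bound** (Kane, 2014). If each sign is flipped independently with probability $\delta\le\frac12$, then $\mathbf 1\{f\ge0\}$ changes with probability at most $C\sqrt\delta\log^C(e/\delta)$. In particular, this probability is at most $C\delta^{1/3}$.

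Put $\kappa=\varepsilon\sqrt D$. We must show that $\rho(S)\le C\kappa^{1/4}$, and we may assume that $\kappa$ is small.

*Step 1: reduction to signs.* Let $\ell_i=dQ_i/dP_i$. Draw $U_i^+$ and $U_i^-$ from $P_i$, all independently, and put $\beta_i=\ell_i(U_i^+)-\ell_i(U_i^-)$. Then $|\beta_i|\le e^\varepsilon-1\le2\varepsilon$.

In this section, $\mathbb E_s$ refers to the following model. Given $U$, the signs $\xi_i$ are independent with means $s\beta_i$, and $X_i=U_i^{\xi_i}$. Then $\mathbb E_sf(X_i)=\mathbb E_{P_i}f+s\,\mathrm{Cov}_{P_i}(\ell_i,f)$. So $X\sim P$ at $s=0$ and $X\sim Q$ at $s=1$.

The pairs $(U_i,\xi_i)$ are independent. If $b_i$ depends only on the pairs in the closed neighborhood of $i$, the martingale argument of Lemma 2 gives

$$\mathrm{Var}_s\Big(\sum_ib_i\Big)\le D\sum_i\mathbb E_sb_i^2.\tag{14}$$

Given $U$, we can write $S=a_0+\sum_ia_i\xi_i+\sum_{i<j}a_{ij}\xi_i\xi_j$. Let $\partial_if=\frac12(f|_{\xi_i=1}-f|_{\xi_i=-1})$. With $a_{ji}=a_{ij}$, put

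$$\partial_iS=a_i+\sum_{j\neq i}a_{ij}\xi_j,\qquad I_i=a_i^2+\sum_{j\ne i}a_{ij}^2 .$$

Both depend only on the closed neighborhood of $i$. By Cauchy–Schwarz,

$$\mathbb E_s[(\partial_iS)^2\mid U]\le(2+8\varepsilon^2D)I_i\le3I_i.$$

For bounded $f$, we have $\frac d{ds}\mathbb E_sf=\sum_i\mathbb E_s[\beta_i\partial_if]$.

*Step 2: influential signs.* Put $N=D/\kappa$. If $\sum_i\Pr(I_i>0)\le N$, set $h=0$. Otherwise choose $h>0$ with $\sum_i\mathbb E\min(1,I_i/h^2)=N$. The set $\Lambda=\{i:I_i>h^2\}$ depends only on $U$ and has expected size at most $N$. For $|f|\le1$, conditional independence gives

$$\Big|\mathbb E_s\sum_{i\in\Lambda}\beta_i\partial_if\Big|=\Big|\mathbb E_s\Big[f\sum_{i\in\Lambda}\frac{\beta_i(\xi_i-s\beta_i)}{1-s^2\beta_i^2}\Big]\Big|\le C\varepsilon\sqrt N=C\sqrt\kappa.\tag{15}$$

If $h=0$, then $S$ does not depend on the signs outside $\Lambda$, and (15) proves the theorem with shift zero. From now on assume $h>0$.

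*Step 3: the remaining signs.* Put $t=\kappa^{3/8}$ and $H=th\sqrt N$. Then $H\ge h$. Let

$$B=\sum_{i\notin\Lambda}\beta_i\partial_iS,\qquad c(s)=\int_0^s\mathbb E_{s'}B\,ds' .$$

We have $\mathbb E_s\sum_{i\notin\Lambda}(\partial_iS)^2\le3h^2N$. So (14) gives $\mathrm{sd}_s(B)\le C\kappa h\sqrt N$.

Let $g(x)=\theta((x-\tau)/H)$, with $\theta$ as in A.2. By Taylor's theorem,

$$\big|\partial_i[g(S-c(s))]-g'(S-c(s))\,\partial_iS\big|\le C(\partial_iS)^2/H^2 .$$

In the derivative of $\mathbb E_sg(S-c(s))$, the linear terms for $i\notin\Lambda$ and the derivative of the shift combine into $\mathrm{Cov}_s(B,g'(S-c(s)))$. With (15), we obtain

$$\Big|\frac d{ds}\mathbb E_sg(S-c(s))\Big|\le C\Big(\sqrt\kappa+\frac\kappa t+\frac{\varepsilon}{t^2}\Big)\le C\kappa^{1/4}.$$

The indicator of $[\tau,\infty)$ lies between the functions $g$ for the thresholds $\tau+H$ and $\tau$. It therefore remains to prove that, for every $\tau$,

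$$P(|S-\tau|\le H)\le C\kappa^{1/4}.\tag{16}$$

*Step 4: anti-concentration.* Work at $s=0$, and put $V=\sum_i\min\{1,(\partial_iS/h)^2\}$. By (13) and Jensen's inequality, $N/576\le\mathbb EV\le N$. By (14), $\mathrm{Var}\,V\le DN$. So the event $\mathcal E=\{V\ge N/1152\}$ fails with probability at most $CD/N=C\kappa$.

Fix $(U,\xi)\in\mathcal E$. For a set $J$ of indices, let $\chi(J)$ be the change in $S$ when the signs in $J$ are flipped. Then

$$\chi(J)=\chi_1(J)+4\sum_{\substack{i<j\\ i,j\in J}}a_{ij}\xi_i\xi_j,\qquad \chi_1(J)=-2\sum_{i\in J}\xi_i\partial_iS .$$

Let $J$ contain each index independently with probability $\delta=C_1t^2$, where $C_1$ is chosen below. For small $\kappa$ we have $\delta\le\frac12$. Let $J'$ retain each element of $J$ independently with probability $\frac12$. Then

$$\chi_1(J)=4\,\mathbb E[\chi(J')\mid J]-\chi(J).\tag{17}$$

Apply Lemma 3 at scale $14H$ to $\chi_1(J)$, viewed as a purely additive function of the independent indicators $\mathbf 1\{i\in J\}$, taking the two laws in that lemma to be equal. Its parameter is

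$$n=2\delta(1-\delta)\sum_i\min\Big\{1,\frac{(\partial_iS)^2}{49H^2}\Big\}\ge\frac{\delta h^2V}{49H^2}\ge\frac{C_1}{49\cdot1152}.$$

For a large absolute constant $C_1$, we get $|\chi_1(J)|>20H$ with probability at least $\frac12$. In that case (17) shows that either $|\chi(J)|>4H$ or $|\mathbb E[\chi(J')\mid J]|>4H$. Given $J$, the variable $\chi(J')$ is a quadratic polynomial in fair signs, so (13) applies in the second case. Consequently,

$$\Pr(|\chi(J)|>2H)+\Pr(|\chi(J')|>2H)\ge1/288 .$$

If $|S-\tau|\le H$, a change of more than $2H$ alters $\mathbf 1\{S\ge\tau-H\}$ or $\mathbf 1\{S\le\tau+H\}$. Now average over $\xi$, apply Kane's bound with flip probabilities $\delta$ and $\delta/2$, and average over $U$. This gives

$$\Pr(\mathcal E\cap\{|S-\tau|\le H\})\le C\delta^{1/3}\le C\kappa^{1/4},$$

which proves (16). □

### A.6 PROOF OF THEOREM 3

We have $Q_i=(1+r_i)\nu_i$, $P_i=(1-r_i)\nu_i$, and $\int r_i\,d\nu_i=0$. Since $\Psi(1)=0$, the number $\delta_*$ is well defined.

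**Upper bound.** Let $\Psi(\delta)\le\delta$. We show that $\rho(S)\le C\delta$, and we may assume $\delta\le\frac14$.

Multiply $r_i$ by the indicators of $\{|r_i|\le\delta^2\}$, $\{\delta^2<|r_i|\le\delta\}$ and $\{|r_i|>\delta\}$, and center the three pieces under $\nu_i$. This gives $r_i=r_{i1}+r_{i2}+r_{i3}$, with $|r_{i1}|\le2\delta^2$ and $|r_{i1}+r_{i2}|\le2\delta$. Define the product probability measures

$$Q'=\bigotimes_i(1+r_{i1})\nu_i,\qquad Q''=\bigotimes_i(1+r_{i1}+r_{i2})\nu_i .$$

Then

$$\mathrm{TV}(Q,Q'')\le\sum_i\int_{|r_i|>\delta}|r_i|\,d\nu_i\le\delta,\qquad \mathrm{KL}(Q''\|Q')\le\sum_i\int\frac{r_{i2}^2}{1+r_{i1}}\,d\nu_i\le2\delta^2 .$$

By Pinsker's inequality, $\mathrm{TV}(Q,Q')\le2\delta$. In the same way, $P'=\bigotimes_i(1-r_{i1})\nu_i$ satisfies $\mathrm{TV}(P,P')\le2\delta$. The pair $(P',Q')$ satisfies Assumption 1 with $\varepsilon=12\delta^2$. Theorem 1 for this pair gives $\rho(S)\le C\delta+4\delta$.

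**Lower bound.** Let $0<\delta<\delta_*$, so that $\Psi(\delta)>\delta$. Since $\rho$ is symmetric in the two groups, we may assume that the sets $\{r_i>\delta^2\}$ contribute more than $\delta/2$ to $\Psi(\delta)$.

*Step 1: integer-valued scores.* Put $k_i=\lfloor\min(r_i,\delta)/\delta^2\rfloor$ on $\{r_i>\delta^2\}$, and $k_i=0$ elsewhere. Since $\lfloor x\rfloor\ge x/2$ for $x\ge1$, the mean gap of $\sum_ik_i$ is $\sum_i\int2k_ir_i\,d\nu_i>\frac12$.

Lyapunov's convexity theorem states that a finite-dimensional atomless vector measure has convex range. So for each $\lambda\in[0,1]$, we can set $k_i$ to zero on part of each nonzero level set, in such a way that the level set's masses under $P_i$ and $Q_i$ are both multiplied by $\lambda$. Call the resulting terms $k_i^\lambda$ and their sum $S_\lambda$.

The two laws of $S_\lambda$ are continuous in $\lambda$ in total variation, and the mean gap is linear in $\lambda$. Let $\lambda_0$ be the value at which the mean gap equals $\frac12$. For $\lambda\le\lambda_0$, we use $k_i^\lambda\le r_i/\delta^2$ on the support of $k_i^\lambda$ to get

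$$\sum_i\int(k_i^\lambda)^2\,d(P_i+Q_i)\le\delta^{-2}\sum_i\int2k_i^\lambda r_i\,d\nu_i\le\delta^{-2}.\tag{18}$$

By Chebyshev's inequality, under $P$ the score $S_\lambda$ has mass at least $\frac34$ on a set of at most $5/\delta$ integers. It therefore has an atom of mass at least $3\delta/20$.

*Step 2: a gap of order $\delta$.* Take $\lambda=\lambda_0$ and replace $P_i$ by $Q_i$ one feature at a time. This gives

$$\Delta(\tau)=\sum_i\mathbb E\,\Delta_i(\tau-Z_i),\qquad \Delta_i(t)=Q_i(k_i^\lambda\ge t)-P_i(k_i^\lambda\ge t).$$

Here $Z_i=\sum_{j\ne i}k_j^\lambda(X_j)$, with independent $X_j\sim Q_j$ for $j<i$ and $X_j\sim P_j$ for $j>i$.

Each $\Delta_i$ is nonnegative and vanishes outside $[0,1/\delta]$, and $\sum_i\int\Delta_i(t)\,dt=\frac12$. The mean of $Z_i$ is within $\frac12+1/\delta\le2/\delta$ of $\mu=\mathbb E_PS_\lambda$. By (18) and Chebyshev's inequality, $|Z_i-\mu|\le4/\delta$ with probability at least $\frac34$. Hence

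$$\int_{\mu-4/\delta}^{\mu+5/\delta}\Delta(\tau)\,d\tau\ge\frac38,$$

and so $\sup_\tau\Delta(\tau)\ge\delta/24$. By continuity, there is $\lambda\le\lambda_0$ for which $\sup_\tau|\Delta(\tau)|=\delta/24$ exactly. Let $S=S_\lambda$ for this value.

*Step 3: no shift removes the gap.* Let $e(c)=\sup_\tau|Q(S-c\ge\tau)-P(S\ge\tau)|$. Then $e(0)=\delta/24$. For an integer $c\ne0$, the atom from Step 1 gives

$$e(c)\ge\sup_\tau|P(S\ge\tau+c)-P(S\ge\tau)|-\frac{\delta}{24}\ge\frac{3\delta}{20}-\frac\delta{24}>\frac\delta{24}.$$

For real $c$, restricting $\tau$ to the integers shows that $e(c)\ge e(\lceil c\rceil)$. Thus $\rho(S)\ge\delta/24$. Letting $\delta\uparrow\delta_*$ completes the proof. □
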